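# Finding a Third Optimal Schedule for Two Voters Is NP-hard under Two Extensions of the Spearman Footrule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spearman footrule aggregates rankings by minimizing the total displacement of the candidates. Two of its extensions give lengths to the candidates: the ΣD rule for collective scheduling, and the weighted footrule of Kumar and Vassilvitskii. With two voters both are regarded as easy, because the schedule of either voter is optimal. We ask whether the two voters have an optimal *compromise*, that is, an optimal schedule other than their own. The complexity of this question depends on the number of distinct lengths. With at most two lengths, all optimal schedules can be listed with polynomial delay. With three fixed lengths $a<b<c<a+b$, such as 2, 3 and 4, deciding whether a compromise exists is NP-complete. Breaking ties at random becomes hard one step earlier: almost uniform sampling of optimal schedules takes polynomial time with one length, but not with any two distinct lengths unless NP = RP. Counting them exactly is #P-complete even with one length.

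## 1. Introduction

This paper is about the collective scheduling problem [17] with two voters. A set of tasks of different lengths must be executed one after another, and each voter reports the order she prefers. Think of two towns that share a construction crew and must agree on the order of their projects. The ΣD rule selects a schedule whose completion times are, in total, as close as possible to those requested. When all lengths are equal, schedules are rankings and the rule is the Spearman footrule [2].

Durand [6] recently proved that ΣD is NP-hard with three voters, and that the weighted footrule of Kumar and Vassilvitskii [14] is NP-hard with four. He also observed that with two voters it suffices to output either input. This solves the optimization problem, but it makes one town a dictator. The rule may well rate a balanced schedule just as highly, which leads to the following question: can two voters find an optimal schedule other than their own, and can they choose impartially among the optimal schedules?

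**Related work.** The ordinary footrule is an assignment problem [8]. Pascual et al. [17] introduced ΣD, and Durand and Pascual [7] proved it NP-hard when the number of voters is unbounded. To our knowledge, the set of its optimal schedules for two voters has not been studied. The Kemeny rule is also NP-hard with three voters [16, 18]. For two voters, its optimal rankings are the linear extensions of their common preferences. A third one exists as soon as they disagree on two pairs, although counting is #P-complete [4].

Our question is related to scheduling with release times and deadlines. When idle time is allowed, feasibility is polynomial for lengths $\{1,p\}$ [19], and Elffers and de Weerdt [10] proved it NP-complete for two non-unit lengths. We borrow from their reduction the idea of small bins, linked by nested windows, in which the order of two tasks stores a bit. Our setting differs in two ways. There is no idle time, which turns out to make any two lengths tractable. Moreover, the windows come from two schedules, so every instance is feasible, and a reduction must exclude all solutions except these two.

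With one length, optimal schedules are permutations with interval restrictions [3]. The complexity of counting such permutations was left open in [9], and Liu and Meng [15] recently proved it #P-complete. The interval systems arising from two voters are special, since every position is an endpoint exactly twice. Our result on exact counting is a short reduction from their theorem to this special case.

**Our contribution.** With two voters, the two extensions have the same optimal schedules. For three problems about these schedules, we determine the number of distinct lengths at which hardness begins.

| Distinct lengths | Finding a compromise; listing | Sampling; approximate counting | Exact counting |
|---|---|---|---|
| one | polynomial | polynomial, by [12] | #P-complete (Theorem 1) |
| any two | polynomial (Theorem 2) | hard unless NP = RP (Theorem 3) | #P-complete |
| three, with $a<b<c<a+b$ | NP-hard (Theorem 4) | hard unless NP = RP | #P-complete |

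For listing, "polynomial" refers to the delay between outputs. The main result, Theorem 4, holds in a strong form: it is NP-hard to tell whether the two inputs are the only optimal schedules, or whether some optimal schedule splits the deviation almost evenly between the voters.

**Organization of the paper.** Section 2 defines the rules. Section 3 treats one, two and three lengths in turn. Section 4 lists the questions that remain.

## 2. Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$. Each task $i\in[n]$ has a positive integer length $p_i$. A *schedule* $S$ is a permutation of the tasks, executed from time 0 without idle time or preemption. The completion time of $i$ in $S$ is $C_i(S)$. A *profile* $\mathcal P=(V_1,V_2)$ consists of the schedules of the two voters, and $d_{i,k}=C_i(V_k)$. Let

$$D(S,V_k)=\sum_i |C_i(S)-d_{i,k}|,\qquad D_w(S,V_k)=\sum_i p_i\,|C_i(S)-d_{i,k}|.$$

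The ΣD rule minimizes $D(S,V_1)+D(S,V_2)$. The weighted footrule minimizes $D_w(S,V_1)+D_w(S,V_2)$.

An *FPRAS* estimates a quantity within a factor $e^{\pm\varepsilon}$ with probability at least $3/4$. An *almost uniform sampler* has an output distribution within total variation distance $\varepsilon$ of uniform. Both must run in time polynomial in the input size and $1/\varepsilon$.

## 3. Computational Complexity

We first describe the optimal schedules, using the median argument of [6]. The *window* of task $i$ is the time interval

$$[\min(d_{i,1},d_{i,2})-p_i,\ \max(d_{i,1},d_{i,2})].$$

**Observation 1.** *With two voters, a schedule is optimal for either rule if and only if every task is executed inside its window.*

Indeed, $|C-d_{i,1}|+|C-d_{i,2}|\ge|d_{i,1}-d_{i,2}|$, with equality exactly when $C$ lies between $d_{i,1}$ and $d_{i,2}$. The schedule $V_1$ attains equality for all tasks at once.

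We therefore speak of optimal schedules without naming the rule, and denote their number by $N(\mathcal P)$. Our main problem is the following.

**COMPROMISE**
**Input:** Tasks with their lengths, and two schedules $V_1,V_2$.
**Question:** Is there an optimal schedule different from $V_1$ and $V_2$?

### 3.1. One length

With one length, optimal schedules are the perfect matchings of a bipartite graph between tasks and positions. Jerrum, Sinclair and Vigoda [12] give an FPRAS and an almost uniform sampler for the perfect matchings of any bipartite graph. Exact counting is another matter.

**Theorem 1.** *Computing $N(\mathcal P)$ is #P-complete under polynomial-time Turing reductions, even for two voters and unit tasks.*

*Proof.* Membership follows from Observation 1. Liu and Meng [15] proved that the following problem is #P-complete under such reductions: given intervals $I_j=[l_j,r_j]\subseteq[m]$ for $j\in[m]$, count the permutations $f$ of $[m]$ with $f(j)\in I_j$ for all $j$. We find one such permutation by bipartite matching, and answer 0 if there is none. After renaming the intervals, $j\in I_j$ for all $j$.

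Fix $q\ge2$ and start with a row of $m$ *main* positions. For each $j$, insert a block $L_j$ of $q$ consecutive positions in the gap before main position $l_j$. Insert a block $R_j$ of $q$ consecutive positions in the gap after main position $r_j$.

Now list the positions of $L_j$, main position $j$, and the positions of $R_j$, from left to right. For each two consecutive entries of this list, create a task that voter 1 puts at the first entry and voter 2 at the second. Create one more task $t_j$, which voter 1 puts at the last entry of the list and voter 2 at the first. Doing this for all $j$ defines a profile $\mathcal P_q$.

Call a task *short* if its two positions lie in one block. The other tasks are $t_j$, the task $g_j$ joining $L_j$ to main position $j$, and the task $g'_j$ joining that position to $R_j$.

In an optimal schedule, each block contains its $q-1$ short tasks and one other task. Wherever this other task stands, the short tasks fit in exactly one way. The window of $g_j$ contains one position of $L_j$, and that of $g'_j$ contains one position of $R_j$. In every other case, the window of a non-short task contains all of a block or none of it.

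Group the optimal schedules according to the block or main position that each non-short task occupies. The possible assignments do not depend on $q$. Each contributes $q^h$ schedules, where $h$ is the number of blocks not occupied by their own task $g_j$ or $g'_j$. So $N(\mathcal P_q)$ is a polynomial in $q$ of degree at most $2m$.

Its constant term counts the ways to put the tasks $t_j$ on the main positions. The main positions in the window of $t_j$ are exactly those of $I_j$, so this is the desired count. We obtain it by interpolation from $q=2,\dots,2m+2$. ∎

### 3.2. Two lengths: listing

**Lemma 1.** *Given tasks with at most two distinct lengths and arbitrary windows $[r_i,e_i]$, one can decide in polynomial time whether some schedule, without idle time, executes every task inside its window.*

*Proof.* Let there be $n_a$ tasks of length $a$ and $n_b\ge0$ tasks of length $b$. We reject if some window is shorter than its task. A *pattern* is a sequence of $n_a$ places of length $a$ and $n_b$ places of length $b$, laid end to end from time 0. A schedule is a pattern together with, for each length, a bijection between tasks and places.

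We claim that a pattern can be filled within the windows if and only if the following holds.

> (H) For each length $\ell$, each left endpoint $r$ of a window and each right endpoint $e$ of a window, $[r,e]$ contains at least $h_\ell(r,e)$ places of length $\ell$. Here $h_\ell(r,e)$ is the number of tasks of length $\ell$ whose window lies in $[r,e]$.

Necessity is clear. Conversely, take a set $X$ of tasks of length $\ell$. The union of their intervals of allowed starting times splits into disjoint intervals of the form $[r,e-\ell]$. Every place of length $\ell$ starting in one of these is available to some task of $X$. Summing (H) over these intervals gives at least $|X|$ such places, so Hall's theorem applies.

We now express (H) as a 2-SAT formula. Let $z_{jk}$ mean that the $j$-th place of length $a$ precedes the $k$-th place of length $b$. Patterns correspond exactly to the assignments satisfying

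$$z_{jk}\Rightarrow z_{j-1,k}\qquad\text{and}\qquad z_{jk}\Rightarrow z_{j,k+1}$$

whenever the indices are in range.

The $j$-th place of length $a$ starts at $(j-1)a+\kappa b$, where $\kappa$ is the number of places of length $b$ before it. The statement $\kappa\ge k$ is the literal $\neg z_{jk}$. Hence any inequality comparing the start or end of this place with a given time is a literal or a constant. The same holds for places of length $b$.

Fix $\ell,r,e$ with $h=h_\ell(r,e)\ge1$, and number the places of length $\ell$ from left to right. For each $j=0,\dots,n_\ell$, write the clause

$$(j=0\text{ or place }j\text{ starts before }r)\ \Rightarrow\ (j+h\le n_\ell\text{ and place }j+h\text{ ends by }e).$$

Each side is a literal or a constant. If exactly $j^*$ places start before $r$, these clauses hold if and only if place $j^*+h$ exists and ends by $e$. This is (H). We obtain a 2-SAT formula with $O(n^3)$ clauses. ∎

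**Theorem 2.** *With two voters and at most two distinct lengths, which may be part of the input, the optimal schedules can be listed with polynomial delay. In particular, COMPROMISE is then solvable in polynomial time.*

*Proof.* Lemma 1 decides whether a prefix extends to an optimal schedule: check that it respects the windows, and shrink the windows of its tasks to their execution intervals. Explore the tree of prefixes depth first, entering only those that extend. There are $O(n^2)$ tests between consecutive outputs. To solve COMPROMISE, stop after at most three outputs. ∎

### 3.3. Profiles made of bins

The two remaining reductions share a framework. Fix a set of allowed lengths, the smallest being $a$. A *bin profile* is given by the following data.

- A row of *bins*. A bin is a set of *slots*, each with an allowed length, together with one order of these slots for each voter. Its *size* is the total length of its slots.
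- A partition of the slots into *wires*. All slots of a wire have the same length, called the length of the wire.
- A permutation $\pi$ sending each slot to a slot of the same wire in another bin.

Each slot $s$ gives a task of the same length, written $s\to\pi(s)$. Each voter lays out the bins from left to right, using her own order of the slots. Voter 1 puts the task in slot $s$, and voter 2 puts it in slot $\pi(s)$. The bins of these slots are the *origin* and the *destination* of the task. Between consecutive bins, both voters put the same *separator* task of length $a$.

A bin occupies the same time interval for both voters. By Observation 1, an optimal schedule leaves the separators in place and fills each bin exactly. The windows of the other tasks amount to the following rule.

> (W) A task lies in its origin, in its destination, or anywhere in a bin between them. In the left one of its two end bins, it cannot start earlier than it does for the voter who puts it there. In the right one, it cannot start later.

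A bin profile is *regular* if it satisfies two conditions.

- **(R1)** Among all ways of writing the size of a bin as a sum of allowed lengths, its own slots give the lexicographically largest one. That is, they use the longest length as often as possible, then the second longest, and so on.
- **(R2)** Two wires of the same length share no bin and do not *cross*. They cross if there are bins $B_1<B_2<B_3<B_4$ such that one wire meets $B_1,B_3$ and the other meets $B_2,B_4$.

**Lemma 2.** *In an optimal schedule of a regular bin profile, each bin contains as many tasks of each length as it has slots of that length. These tasks belong to the wire of those slots.*

*Proof.* Consider the lengths in decreasing order, and suppose that the counts agree in every bin for all longer lengths. By (R1), no bin contains more tasks than slots of the current length. The totals over all bins are equal, so the counts agree in every bin.

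The *span* of a wire is the range from its first bin to its last. We prove the second claim by induction on the number of bins in the span. The tasks of a wire $\omega$ stay in its span by (W). By (R2), any other wire of the same length that meets this span lies strictly inside it. By induction, such a wire fills its own slots. The tasks of $\omega$ can therefore use only the slots of $\omega$, and they fill all of them. ∎

### 3.4. Two lengths: sampling

**Theorem 3.** *Fix any two lengths $a<b$. Unless NP = RP, two-voter profiles with these lengths admit neither an FPRAS for $N(\mathcal P)$ nor an almost uniform sampler of optimal schedules.*

*Proof.* For a graph $G$, let $Z(G)=\sum_I\lambda^{|I|}$, where $I$ ranges over the independent sets. Goldberg, Jerrum and McQuillan [11] proved that, for a sufficiently large constant $\lambda$, there is no FPRAS for $Z$ on planar graphs of maximum degree 4 unless NP = RP. Fix such an integer $\lambda$ and such a graph $G$, with $\nu$ vertices and $m$ edges. Since $Z$ is multiplicative over components, we may assume that $G$ is connected and $\nu\ge2$.

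Given $\varepsilon\in(0,1)$, let $\theta=21/22$, and let $R$ be the least integer with $\theta^R\le\varepsilon/(2\nu\lambda)$. Put $K=88^{4R}$. Let $G'$ be the plane multigraph obtained by replacing each edge of $G$ with $R$ parallel edges.

*Each half-edge of $G'$ will store a bit. Long tasks will make the bits around a vertex agree in almost all optimal schedules. Short tasks will make it slightly less likely that both halves of an edge store 1.*

**Layout.** We order the half-edges so that neither their partition by vertices nor their partition by edges has a crossing. Add a node inside each face and join it, within the face, to the vertices on its boundary. The added edges form a connected graph on the vertices and face nodes. Take a spanning tree of this graph and a thin disc around the tree.

The boundary of the disc crosses each edge of $G'$ once near each end. Order the half-edges along this boundary. The pieces of $G'$ inside the disc are disjoint stars, and those outside are disjoint arcs. Hence neither partition has a crossing.

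For each half-edge, in this order, create a bin called a *switch*. It has two slots, in the order $a\,b$ for voter 1 and $b\,a$ for voter 2. All other bins will have a single slot.

**Edge wires.** For each edge of $G'$, insert three bins of size $a$ just before the left one of its two switches. Number their slots 1, 2, 3, and number the slots of length $a$ in its two switches 4 and 5, from left to right. These five slots form a wire with tasks

$$1\to4,\qquad 2\to3,\qquad 3\to5,\qquad 4\to1,\qquad 5\to2.$$

**Vertex wires.** For a vertex $v$, let $f_v=(11/14)^{\alpha}(8/14)^{\beta}$, where $\alpha$ of its half-edges are left halves and $\beta$ are right halves. Since $\alpha+\beta\le4R$, the number $\lambda K/f_v$ is an integer. Insert $\lambda K/f_v-1$ bins of size $b$ just before the first switch of $v$, and $K-1$ just after its last switch.

Their slots and the slots of length $b$ in the switches of $v$ form a wire. It has a task from each slot to the next one on the right, and a *return* task from the last slot to the first.

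The resulting profile $\mathcal P$ has size polynomial in $\nu/\varepsilon$, because $R=O(\log(\nu/\varepsilon))$. It satisfies (R1) because $a<b$, and (R2) by the layout.

**Counting.** By Lemma 2, each switch of an optimal schedule is in *state* 0 (order $a\,b$) or in state 1 (order $b\,a$). Rule (W) gives the following. A task of length $a$ moving left, or of length $b$ moving right, may use its origin switch only in state 0 and its destination switch only in state 1. The states impose no other restriction. Once the states are fixed, the wires are filled independently.

In a vertex wire, the position of the return task determines everything. The slots to its left hold tasks at their origins, and those to its right hold tasks at their destinations. Thus the wire has $K$ fillings if all its switches are in state 0, and $\lambda K/f_v$ if all are in state 1. Otherwise it has at most 2.

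In an edge wire, first ignore the states. Slot 5 holds either $5\to2$ or $3\to5$.

- In the first case, the tasks $2\to3$ and $3\to5$ occupy $(2,3)$, $(2,4)$ or $(3,4)$. This gives 6 fillings, one of which has $4\to1$ in slot 4.
- In the second case, the tasks $2\to3$ and $5\to2$ occupy $(2,3)$, $(2,4)$, $(3,2)$ or $(3,4)$. This gives 8 fillings, two of which have $4\to1$ in slot 4.

Let $x$ and $y$ be the states at slots 4 and 5. Then $x=1$ forbids $4\to1$ in slot 4, and $y=1$ forbids the first case. The number of fillings is therefore

$$M(0,0)=14,\qquad M(1,0)=11,\qquad M(0,1)=8,\qquad M(1,1)=6,$$

that is, $M(x,y)=14\,(11/14)^x(8/14)^y\,\theta^{xy}$.

Call an assignment of states *consistent* if it is constant at every vertex. It is then described by the set $X$ of vertices in state 1. The factors $f_v$ cancel, and the assignment accounts for exactly

$$\Gamma\,\lambda^{|X|}\,\theta^{R\,e(X)}\tag{1}$$

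optimal schedules. Here $\Gamma=K^\nu14^{Rm}$, and $e(X)$ is the number of edges of $G$ inside $X$.

Let $N_c$ be the sum of (1) over all $X$. Clearly $N_c\ge\Gamma Z(G)$. For an upper bound, order the vertices and delete from $X$ each vertex that has an earlier neighbor in $X$. This deletes at most $e(X)$ vertices and leaves an independent set. Summing over this independent set and the deleted set gives

$$N_c\le\Gamma Z(G)\,(1+\lambda\theta^R)^\nu.$$

Now take any assignment, and reset to 0 all states at the vertices where it is not constant. No factor $M$ decreases, and the factor of each such vertex goes from at most 2 to $K$. A vertex has at most $2^{4R}$ assignments of states, so $N(\mathcal P)\le N_c(1+2^{4R+1}/K)^\nu$. Since $2^{4R+1}/K\le\lambda\theta^R$, we conclude that

$$\Gamma Z(G)\le N(\mathcal P)\le(1+\lambda\theta^R)^{2\nu}\,\Gamma Z(G)\le e^{\varepsilon}\,\Gamma Z(G).\tag{2}$$

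An FPRAS for $N$ would thus give one for $Z$.

Finally, by (1) and (2), the states of a uniform optimal schedule are within total variation distance $\varepsilon$ of the distribution giving each independent set $I$ probability $\lambda^{|I|}/Z(G)$. A sampler would let us estimate $Z(G-v)/Z(G)=\Pr[v\notin I]$, which is at least $1/(1+\lambda)$. Deleting the vertices one at a time and multiplying the estimates gives an FPRAS for $Z$, as in [13]. ∎

### 3.5. Three lengths

**Theorem 4.** *Fix three lengths with $a<b<c<a+b$. COMPROMISE is NP-complete for tasks with these lengths. Moreover, for every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases:*

1. *$V_1$ and $V_2$ are the only optimal schedules.*
2. *Some optimal schedule $S$ satisfies $D(S,V_k)\le(\tfrac12+\varepsilon)\,D(V_1,V_2)$ for both voters $k$.*

*The same holds with $D_w$ in place of $D$.*

*Proof.* Membership in NP follows from Observation 1. We reduce from the following NP-complete problem [5].

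**POSITIVE 1-IN-3-SAT**
**Input:** Variables with values in $\{0,1\}$, and triples of distinct variables.
**Question:** Is there an assignment with $x+y+z=1$ for every triple $(x,y,z)$?

We first pass to a system that always has two trivial solutions, as in the non-constant satisfiability problems of Creignou and Hébrard [1]. Add two variables $T,F$, and a variable $\bar x$ for each original variable $x$. Write

$$x+\bar x=T+F\quad\text{for each original }x,\qquad x+y=\bar z+F\quad\text{for each triple }(x,y,z).$$

The solutions with $T=F$ are exactly the two constant assignments. Complementing all variables preserves the system, so if there is a solution with $T\ne F$, there is one with $T=1$ and $F=0$. The equations then say that $\bar x=1-x$ and $x+y+z=1$. Hence a non-constant solution exists if and only if we started from a yes-instance.

Split each equation into two inequalities. All constraints now have the form $x+y\le x'+y'$, on four distinct variables.

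*Each variable will be a closed loop of tasks, in which each task that reaches its destination pushes the next one out of its origin. The whole loop must then side with one voter. The three lengths let loops pass over each other, and pairs of larger bins test the inequalities.*

**Wires and switches.** A *forward wire* has one slot in each of some bins $B_1<\dots<B_k$. It has *signal* tasks $B_1\to B_2,\dots,B_{k-1}\to B_k$ and a *return* task $B_k\to B_1$. A *backward wire* is the same with all tasks reversed.

The two end bins of such a wire are *switches*. A switch has two slots of different lengths. One is an end of a backward wire, the other is an end of a forward wire, and both wires extend to the same side of the switch. Voter 1 puts the backward slot first, and voter 2 puts it last.

**Gates.** The inequality $x+y\le x'+y'$ uses two *gate bins* $P<Q$. Each has four slots, ordered as follows:

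$$\text{voter 1: }\ a\ \ b\ \ c\ \ c\qquad\qquad\text{voter 2: }\ c\ \ c\ \ a\ \ b.$$

The slots of lengths $a$ and $b$ in $P$ lie on backward wires of $x$ and $y$, respectively. Those in $Q$ lie on backward wires of $x'$ and $y'$.

The four slots of length $c$ form a *gate wire*. Call them $P_1,P_2,Q_1,Q_2$, in this order for both voters. Its tasks are $e_i=(P_i\to Q_i)$ and $o_i=(Q_i\to P_i)$ for $i=1,2$.

**Layout.** We create the bins from left to right. For each length, we keep a stack of the wires that have begun but not ended. A new bin meets only wires at the top of their stacks, which guarantees (R2). Between its opening and its closing, each variable owns one forward and one backward wire in the stacks. We use three operations.

- *Open a variable.* Add a switch that begins a backward wire of length $a$ and a forward wire of length $b$.
- *Move the top wire of stack $\ell$ to another stack $\ell'$.* Add two consecutive switches $B<B'$. End the old wire at $B'$. Begin at $B$ a new wire of length $\ell'$ with the same direction. Join $B$ and $B'$ by a wire of the third length with the opposite direction. All three wires belong to the same variable.
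- *Close a variable.* When its two wires are on top of different stacks, add a switch that ends both.

A linear number of moves brings any two chosen wires $\omega,\omega'$ of variables to the tops of stacks $a$ and $b$, leaving no wire of a variable on stack $c$. First move all wires of variables to stack $a$. Then move them to stack $c$, except that $\omega'$ goes to stack $b$. Finally, move those on stack $c$ to stack $a$, except that $\omega$ waits on stack $b$ and goes last. A gate wire at the bottom of stack $c$ does not interfere.

Open all variables, starting with $T$ and $F$. For each inequality, bring up the backward wires of $x$ and $y$, add $P$, and begin the gate wire. Then bring up the backward wires of $x'$ and $y'$, add $Q$, and end the gate wire. Finally, close the variables one at a time.

This takes polynomial time. The signal tasks of each variable form one cycle, in which the destination of each task is the origin of the next.

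We check (R1). Since $0<a+b-c<a$, no exact filling of a bin of size $a+b$ uses a task of length $c$. For the same reason, a bin of size $a+b+2c$ holds at most two. Bins of sizes $a+c$ and $b+c$ hold at most one. Once the slots of length $c$ are removed, the remaining size is $a$, $b$ or $a+b$. These hold at most 0, 1 and 1 tasks of length $b$, respectively. The profile is thus regular, and Lemma 2 applies.

**Lemma 3.** *In an optimal schedule, the tasks of a variable are either all in their origins or all in their destinations.*

*Proof.* By Lemma 2, each signal task is in its origin or in its destination. We claim that two consecutive signal tasks of the cycle cannot both be in their common bin.

If it is a gate bin, they would need the same slot. If it is a switch whose wires extend to the right, the arriving task is backward and the departing task is forward. By (W), each would have to be last in the bin. If the wires extend to the left, the arriving task is forward and the departing task is backward. Each would then have to be first.

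So if one signal task is in its destination, the next one is too, and so on around the cycle. Each return task takes the remaining slot of its wire. This is its origin if the signal tasks are in their origins, and its destination otherwise. ∎

Give a variable the value 0 in the first case and 1 in the second. In a gate bin, (W) restricts the starting times as follows, measured from the beginning of the bin.

| Task | Starting time |
|---|---|
| length $a$, value 0 | $\le0$ |
| length $b$, value 0 | $\le a$ |
| length $a$, value 1 | $\ge2c$ |
| length $b$, value 1 | $\ge2c+a$ |
| $e_i$ | $\ge a+b+(i-1)c$ in $P$, and $\le(i-1)c$ in $Q$ |
| $o_i$ | $\ge(i-1)c$ in $P$, and $\le a+b+(i-1)c$ in $Q$ |

**Lemma 4.** *An assignment comes from an optimal schedule if and only if it satisfies all the inequalities. The all-0 assignment comes only from $V_1$, and the all-1 assignment only from $V_2$.*

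*Proof.* Consider an optimal schedule and a gate. Let $k$ of the tasks $e_1,e_2$ lie in $Q$.

In $P$, the tasks $e_i$ and the tasks of value 1 lie in the last $2c$ time units. Hence $xa+yb+(2-k)c\le2c$. In $Q$, the tasks $e_i$ and the tasks of value 0 lie in the first $2c$ time units. Hence $(1-x')a+(1-y')b+kc\le2c$. Since $a+b>c$, these two inequalities give

$$x+y\le k\le x'+y'.\tag{3}$$

Conversely, take an assignment satisfying all the inequalities. Put the tasks of each variable in their origins or destinations, according to its value. Order each switch as the corresponding voter does.

In each gate bin, put the tasks of value 0 first, then two tasks of length $c$, then the tasks of value 1. When the tasks of lengths $a$ and $b$ are on the same side, put the shorter one first. This respects the first four rows of the table. Let the pair of length $c$ start at time $\alpha$ in $P$ and at time $\beta$ in $Q$.

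- If $x+y=0$, then $\alpha=a+b$ and $\beta\le a+b$. Put $e_1,e_2$ in $P$ and $o_1,o_2$ in $Q$.
- If $x+y=2$, then $\alpha=\beta=0$. Put $o_1,o_2$ in $P$ and $e_1,e_2$ in $Q$.
- If $x+y=1$, then $\alpha\ge a$ and $\beta\le b$. Put $o_1,e_1$ in $P$ and $e_2,o_2$ in $Q$. Then $e_1$ starts at $\alpha+c\ge a+b$, and $e_2$ starts at $\beta\le c$.

In each case the tasks are placed in the order written, and the last two rows of the table hold. The schedule is optimal.

Now suppose that all values are 0. By (3), $k=0$ at every gate, so every task is in its origin. In a switch, the position of the signal task is forced. A gate bin must begin with its tasks of lengths $a$ and $b$, in this order. Then $e_2$ must be last in $P$, and $o_1$ must precede $o_2$ in $Q$. The schedule is $V_1$.

If all values are 1, then $k=2$ at every gate, and every task is in its destination. The switches are again forced. A gate bin must end with its tasks of lengths $a$ and $b$, in this order. Then $o_2$ must follow $o_1$ in $P$, and $e_1$ must be first in $Q$. The schedule is $V_2$. ∎

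By Lemma 4, a compromise exists if and only if the system has a non-constant solution. This proves NP-completeness.

For the second statement, let $\Delta$ be the value of $D(V_1,V_2)$ in this profile. Insert $H=\lceil\Delta/\varepsilon\rceil$ additional separators just after the opening switches of $T$ and $F$. Lemmas 2 to 4 are unaffected. Exactly eight tasks have their origin and destination on opposite sides of these separators: two of length $a$ and two of length $b$ for each of $T$ and $F$. So now $D(V_1,V_2)=\Delta+8Ha$.

In a yes-instance, take an optimal schedule $S$ with $T=1$ and $F=0$. The four tasks of $T$ give $D(S,V_1)\ge4Ha$, and those of $F$ give $D(S,V_2)\ge4Ha$. The two deviations add up to $D(V_1,V_2)$, so each is at most

$$\Delta+4Ha\le(\tfrac12+\varepsilon)\,D(V_1,V_2).$$

For $D_w$, use the weighted value of $\Delta$ and replace $4Ha$ by $2(a+b)Ha$ throughout. ∎

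A natural way to break ties is to choose the optimal schedule that minimizes the larger of the two deviations. This value is always at least $D(V_1,V_2)/2$, so returning $V_1$ approximates it within a factor 2. By Theorem 4, no smaller constant factor is achievable in polynomial time unless P = NP, even with lengths 2, 3 and 4.

## 4. Conclusion

With two voters, both extensions of the footrule have two optimal solutions that require no computation, and finding any other one is NP-hard. Exact counting becomes hard with one length, sampling with two, and finding a compromise with three.

Theorem 4 assumes $c<a+b$, which is what lets a gate count up to two. We do not know the complexity of COMPROMISE for the other triples of lengths, such as $\{1,2,3\}$ or $\{1,2,4\}$. We also leave open whether the most balanced optimal schedule can be found in polynomial time when there are two lengths.
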